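# On the sample complexity of multi-label classification with sparse outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multi-label classification with sparse outputs, at most $K$ of the $L$ labels of an observation are active. We ask how many observations are needed to compete in expectation with a given class of classifiers, under the Hamming loss with weight $p_0\in[K/L,1/2]$ on false positives. We answer for every class, on a countable feature space, whose members predict at most $K/(2p_0)$ labels. The optimal sample size is the one at which the class stops fitting pure label noise, as measured by a one-sided local complexity. The upper and lower bounds agree up to a factor $O(K)$ in the accuracy $\varepsilon$, and a factor $O(K^3\log^4(2p_0L/\varepsilon))$ in the sample size. For the weight $p_0=2K/L$ proposed by Chzhen, Denis, Hebiri and Salmon, neither factor depends on $L$. For this weight and fixed $K$, a family of such classes is learnable uniformly in $L$ if and only if its ability to fit uniformly random labels vanishes uniformly. Uniform convergence is not necessary, and every learner that stays inside the class can fail.

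## 1 Introduction

Extreme multi-label problems have a very large number $L$ of labels, of which only a few, at most $K$, are active for any observation. Chzhen et al. [2017] proposed to exploit this sparsity by giving false positives the weight $p_0=2K/L$. The loss is then of order $K$ for every prediction. They studied empirical risk minimization (ERM) through two Rademacher complexities, one for the active labels and one for the inactive labels. They aimed at rates governed by $K$ instead of $L$, and left local complexities aside. Behind their work lies a basic question: which classes can be learned from a sample whose size does not grow with $L$, and how large must that sample be?

Earlier answers are of three kinds.

- Uniform convergence gives upper bounds for ERM [Yu et al., 2014, Xu et al., 2016, Reeve and Kabán, 2020]. Similarly, finite VC dimension suffices for prediction sets of small volume [Gao et al., 2025].
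- Upper and lower bounds under label sparsity are known for specific statistical models [Busa-Fekete et al., 2022].
- For arbitrary classes and fixed $L$, learnability reduces to learnability of each label [Raman et al., 2024], which does not control the dependence on $L$. Characterizations free of $L$ are known for multiclass and list learning [Brukhim et al., 2022, Pabbaraju, 2026], where the number of predicted labels is prescribed.

We are not aware of matching bounds for general classes under the sparse weighted loss.

Here we give such bounds, up to logarithms and powers of $K$, for all weights $K/L\le p_0\le1/2$ and any countable feature space. They involve a single quantity, the *local noise complexity*. The upper bound holds for every class. The lower bound holds for every class that predicts at most $K/(2p_0)$ labels, and against all learners. The number of labels enters the gap between the two only through $\log(p_0L)$, so it disappears at $p_0=2K/L$. At that weight, the behaviour of the class on uniformly random labels decides learnability, however skewed the true labels are.

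The closest result in spirit is that of Gollakota et al. [2023]. They show that Rademacher complexity under a reference law characterizes testable learning, with a quadratic gap in the sample size. Kothari and Livni [2018] also relate improper learning to random labels. In our problem the learner must succeed on every distribution, and the gap is logarithmic for fixed $K$.

The proofs use several known ideas:

- local and offset complexities [Bartlett et al., 2005, Liang et al., 2015];
- chained mutual information bounds [Russo and Zou, 2016, Asadi et al., 2018, Zhou et al., 2022];
- coupling an adaptive sequence with an independent one [Haghtalab et al., 2021];
- reducing the label set to a short list [Brukhim et al., 2022].

In our lower bound, the chain is generated by the learner itself, run on artificial problems of increasing signal strength. In our upper bound, a potential argument shows that logarithmically many rounds of localization suffice.

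Section 2 sets up the problem and defines the complexity. Section 3 states the main results. Section 4 treats the weight $p_0=2K/L$ and gives examples. The two main proofs are in the Appendix.

## 2 Framework and Notation

We write $[L]=\{1,\dots,L\}$, $|y|$ for the $\ell_1$ norm, $\mathbf 1$ for the all-ones vector and $e_l$ for the basis vectors of $\mathbb R^L$. Minima $\wedge$, maxima $\vee$, positive parts and products of vectors are taken coordinatewise. The symbol $0$ also stands for "no label": we set $y^0=0$ for $y\in\mathbb R^L$, and $e_0=0$. The letter $C$ denotes absolute constants. The feature space $\mathcal X$ is countable, for instance $\mathbb Q^D$. No constant depends on it.

**Assumption 1** (Label sparsity). The pair $(X,Y)\in\mathcal X\times\{0,1\}^L$ satisfies $|Y|\le K$ almost surely, where $K\ge1$ is an integer.

A *predictor* is a map $f:\mathcal X\to[0,1]^L$, where $f^l(x)$ is the probability of predicting label $l$. A *classifier* is a predictor with values in $\{0,1\}^L$. Throughout,
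$$K/L\le p_0\le 1/2,\qquad p_1=1-p_0,\qquad a=p_0/K .$$
The weighted Hamming risk is
$$\mathcal R(f)=\mathbb E\sum_{l=1}^L\big[p_0f^l(X)(1-Y^l)+p_1(1-f^l(X))Y^l\big]=p_1\mathbb E|Y|-G(f),$$
where $G(f)=\mathbb E\langle f(X),Y-p_0\mathbf 1\rangle$ is the *gain* of $f$.

A *learner* maps $N$ i.i.d. observations to a predictor $\hat f$. It may be randomized, since averaging over its randomness preserves the expected risk. Let $\mathcal G$ be a nonempty class of classifiers. We do not require $\hat f\in\mathcal G$.

**Definition 1** (Sample complexity). $N_\star(\varepsilon)$ is the least $N\ge1$, possibly infinite, for which some learner satisfies
$$\mathbb E\,\mathcal R(\hat f)\le\inf_{g\in\mathcal G}\mathcal R(g)+\varepsilon$$
under every distribution satisfying Assumption 1.

The Bayes classifier predicts at most $K/p_0$ labels. For the lower bound we ask the class to stay a factor two below this limit.

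**Assumption 2** (Moderate predictions). $|g(x)|\le K/(2p_0)$ for all $g\in\mathcal G$ and $x\in\mathcal X$.

This allows $K$ predicted labels for the Hamming loss ($p_0=1/2$), and $L/4$ when $p_0=2K/L$.

Let $\mathcal U=\{u\in[0,a]^L:|u|\le1\}$. We view $u\in\mathcal U$ as a law on $\{0,\dots,L\}$, with the missing mass placed at $0$.

**Definition 2** (Local noise complexity). For $\gamma\in(0,1]$, let
$$\mathfrak N_n^\gamma=\sup\ \mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\Big[g^{U_i}(x_i)-\langle g(x_i),u_i\rangle-\gamma\langle g(x_i),a\mathbf 1-v_i\rangle\Big].$$
The first supremum is over $x_i\in\mathcal X$ and $u_i,v_i\in\mathcal U$, and the $U_i\sim u_i$ are independent. We write
$$\mathfrak N_n=\mathfrak N_n^{1/32},\qquad n_\star(\varepsilon)=\inf\{n\ge1:\mathfrak N_n\le\varepsilon\}.$$

### 2.1 Motivation

The vectors $Ku$ with $u\in\mathcal U$ are exactly the label marginals that are compatible with Assumption 1 and for which predicting nothing is optimal. In this sense the $U_i$ are pure noise. The first two terms of Definition 2 measure how well $\mathcal G$ can fit this noise.

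There is no absolute value. Only the ability to catch random labels counts, and the ability to avoid them does not.

The last term is a benefit of sparsity. At most $K/p_0$ labels can sit at the decision threshold $p_0$, and $v_i$ marks them. A classifier pays a penalty for every other label that it predicts.

## 3 Sample Complexity Bounds

Our main result is the following.

**Theorem 1.** *Let $\mathcal G$ satisfy Assumption 2. Let $\varepsilon\in(0,1]$ and $\ell_\varepsilon=\log(2p_0L/\varepsilon)$. Then*
$$\frac{n_\star(65\,\varepsilon)}{CK^3\,\ell_\varepsilon^2}\ \le\ N_\star(\varepsilon)\ \le\ C\,\ell_\varepsilon^2\ n_\star\Big(\frac{\varepsilon}{20K}\Big).$$
*For $p_0=2K/L$ we have $\ell_\varepsilon=\log(4K/\varepsilon)$, whatever the number of labels.*

*Proof.* Apply Theorem 2 below with $\delta=\varepsilon/(20K)$, and Theorem 3 with $\gamma=1/32$. □

### 3.1 Upper bound

**Theorem 2.** *Let $\mathcal G$ be any class of classifiers, $n\ge1$ and $\delta\in(0,1]$. If $N\ge Cn\log^2(2aL/\delta)$, there is a learner such that, under Assumption 1,*
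$$\mathbb E\,\mathcal R(\hat f)\le\inf_{g\in\mathcal G}\mathcal R(g)+7K\,\mathfrak N_n+13K\delta .$$

*Proof.* See Appendix A.1. □

The learner comes from a minimax theorem, so the proof takes place in a Bayesian game. There the learner predicts every label whose predictive probability exceeds the threshold. A member of $\mathcal G$ can do better only on the other labels, and we couple those with noise.

### 3.2 Lower bound

**Theorem 3.** *Let $\mathcal G$ satisfy Assumption 2, and let $\varepsilon,\gamma\in(0,1]$. Then*
$$\mathfrak N_n^\gamma\le65\,\varepsilon\qquad\text{for all}\quad n\ge CK^3\gamma^{-2}\log^2(2aL/\varepsilon)\,N_\star(\varepsilon).$$

*Proof.* See Appendix A.2. □

The proof uses the learner to approximate the classifier that best fits the noise, at finer and finer scales. Each approximation carries little information about the noise, and so cannot fit it. A last run of the learner controls the labels missed by the finest approximation.

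**Remark 1.** The rescaling $\varepsilon/K$ in Theorem 1 is needed. Take a problem with $K=1$ and repeat each label $K$ times, keeping $p_0$. This leaves $\mathfrak N_n$ unchanged. A learner with accuracy $K\varepsilon$ for the new problem gives one with accuracy $\varepsilon$ for the old one, by averaging over the copies. We do not claim that the factor $K^3$ is optimal.

## 4 Uniform random labels and examples

### 4.1 The weight $p_0=2K/L$

In this subsection $p_0=2K/L$ and $L\ge4K$. For $U_i$ independent and uniform on $[L]$, define
$$\mathfrak U_n(\mathcal G)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\Big[g^{U_i}(x_i)-\frac{|g(x_i)|}L\Big].$$
This quantity controls an explicit learner. The construction adapts Cover's potential argument and the random playout method [Cover, 1965, Rakhlin and Sridharan, 2016].

**Proposition 1.** *For any class $\mathcal G$, the learner defined below has expected excess risk at most $2K\,\mathfrak U_N(\mathcal G)$ under Assumption 1.*

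*Proof.* Let $Z_t=l$ with probability $Y_t^l/(2K)$, and $Z_t=0$ otherwise. For a fixed predictor $f$,
$$G(f)=2K\,\mathbb E[f^{Z_t}(X_t)-f^{U_t}(X_t)].$$
Let $\Phi_t(x,z)$ be the value of $\sup_{g}\sum_{i\le N}[g^{z_i}(x_i)-|g(x_i)|/L]$ on the sequence
$$(X_s,Z_s)_{s<t},\quad(x,z),\quad(X_s,U_s)_{s>t}.$$
Put $f_t^l(x)=\Phi_t(x,l)-\Phi_t(x,0)\in[0,1]$ and $\hat f=\frac1N\sum_tf_t$. Since $f_t$ is independent of $(X_t,Z_t,U_t)$,
$$\mathbb E\,G(f_t)=2K\,\mathbb E[\Phi_t(X_t,Z_t)-\Phi_t(X_t,U_t)].$$
The sum over $t$ telescopes to $2K\,\mathbb E[\Phi_N(X_N,Z_N)-\Phi_1(X_1,U_1)]$. This is at least $N\sup_gG(g)-2KN\,\mathfrak U_N(\mathcal G)$. □

Theorem 3 supplies the converse.

**Corollary 1.** *Let $p_0=2K/L$.*

1. *Fix $K$. Let $(\mathcal G_\alpha)$ be a family of classes on $L_\alpha\ge4K$ labels, whose members predict at most $L_\alpha/4$ labels. Their sample complexities are bounded uniformly in $\alpha$, for every $\varepsilon>0$, if and only if $\sup_\alpha\mathfrak U_n(\mathcal G_\alpha)\to0$ as $n\to\infty$.*

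2. *Instead of Assumption 2, suppose that $g\mathbf 1_B\in\mathcal G$ for every $g\in\mathcal G$ and every interval $B\subseteq[L]$. Then, for $\varepsilon\in(0,1]$,*
$$\mathfrak U_n(\mathcal G)\le520\,\varepsilon\qquad\text{for all}\quad n\ge CK^3\log^2(4/\varepsilon)\,N_\star(\varepsilon).$$

*Proof.* Here $a=2/L$, so the uniform law belongs to $\mathcal U$.

For the first claim, Assumption 2 bounds the penalty in Definition 2 by $\gamma/2$. Hence $\mathfrak U_n\le\mathfrak N_n^\gamma+\gamma/2$. Theorem 3 with $\gamma=\varepsilon$ gives necessity, and Proposition 1 gives sufficiency.

For the second, split $[L]$ into at most eight intervals $B$ of size at most $L/4$. Each class $\mathcal G_B=\{g\mathbf 1_B:g\in\mathcal G\}$ is contained in $\mathcal G$ and satisfies Assumption 2. Its penalty vanishes for $v_i=a\mathbf 1_B$. Theorem 3 therefore gives $\mathfrak U_n(\mathcal G_B)\le65\varepsilon$. Finally, $\mathfrak U_n(\mathcal G)\le\sum_B\mathfrak U_n(\mathcal G_B)$. □

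For the classes in the second claim, the explicit learner is thus optimal up to logarithms and powers of $K$. They include the classifiers $\mathbb 1\{\langle W^l,x\rangle\ge\theta\}$, with $\theta>0$ and $\boldsymbol W$ in a nuclear norm ball, used by Chzhen et al. [2017].

### 4.2 Examples

All three examples have $K=1$.

**Example 1** (ERM can fail). Let $q\ge8$ be a power of two. Identify the labels with $\mathbb F_q^2$, and take $p_0=2/L$. Let $\mathcal G$ consist of the constant classifiers that predict $q/2$ collinear points.

There are at most $2q^2$ lines. Hence, for every $\lambda>0$,
$$n\,\mathfrak U_n\le\lambda^{-1}\big[\log(2q^2)+n(e^\lambda-1)/q\big].$$
With $e^\lambda=\sqrt q$, Proposition 1 gives excess risk at most $10/N+2L^{-1/4}$.

Now let the active label be uniform on a random half $B$ of a fixed line. Each unseen label belongs to $B$ with posterior probability at most $1/2$. A learner with values in $\mathcal G$, or in its convex hull, therefore covers at most $N+q/4$ points of $B$ on average. Its worst-case excess risk is at least $1/4$ for all $N\le\sqrt L/8$.

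**Example 2** (Localization matters). Identify the labels with $[8]^M$, $M\ge2$, and take $p_0=2/L$. For $j\in[M]$, let the constant classifier $g_j$ predict the labels whose $j$-th coordinate is $1$. Under a uniform label the $g_j$ are independent, so $\mathfrak U_n$ is of order $\sqrt{(\log M)/n}$ for $n\ge\log M$.

Write $\frac1n\sum_iv_i=aA$. Then $A$ takes values in $[0,1]$ and has mean at most $1/2$. By Bessel's inequality, at most $28$ indices have $\mathrm{Cov}(g_j,A)\ge1/32$. All other $g_j$ pay a penalty of at least $2^{-9}$. Hoeffding's inequality gives $\mathfrak N_n\le C/\sqrt n+Me^{-n/C}$. By Theorem 1,
$$N_\star(\varepsilon)\le C(\log M+\varepsilon^{-2})\log^2(4/\varepsilon).$$
The global complexity gives only the product $\varepsilon^{-2}\log M$.

**Example 3** (Dependence on $L$ for the Hamming loss). We use a class of Daniely et al. [2015]. Take $p_0=1/2$ and $\mathcal X=[d]$, and let the labels be the subsets of $[d]$. Let $g_S(x)$ predict the label $S$ if $x\in S$, and the label $\emptyset$ otherwise.

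Distinct points and $u_i=v_i=e_\emptyset/2$ give $\mathfrak N_n\ge31/128$ for $n\le d=\log_2L$. On the other hand, $G(g_S)-G(g_\emptyset)\le\mathbb P(Y^S=1)$. So it suffices to use one half of the sample to choose among $g_\emptyset$ and those $g_S$ whose label $S$ occurs in the other half. Thus $N_\star(\varepsilon)$ is bounded independently of $L$. For $p_0=1/2$, some dependence on $L$ in the lower bound of Theorem 1 is unavoidable.

## 5 Conclusion

For classes with moderate predictions, the local noise complexity determines the sample complexity of sparse multi-label classification, up to logarithms and powers of $K$. At the weight $2K/L$ this equivalence is free of the number of labels, and ERM does not always attain it. Two questions remain open. One is the exact dependence on $K$ and on the logarithms. The other is whether an efficient learner attains Theorem 2.

## References

A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

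P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 33(4):1497–1537, 2005.

N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

R. Busa-Fekete, H. Choi, K. Dembczyński, C. Gentile, H. Reeve, and B. Szörényi. Regret bounds for multilabel classification in sparse label regimes. In *NeurIPS*, 2022.

E. Chzhen, C. Denis, M. Hebiri, and J. Salmon. On the benefits of output sparsity for multi-label classification. arXiv:1703.04697, 2017.

T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *J. Mach. Learn. Res.*, 16, 2015.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39:42–47, 1953.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Volume optimality in conformal prediction with structured prediction sets. arXiv:2502.16658, 2025.

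A. Gollakota, A. R. Klivans, and P. K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *STOC*, 2023.

N. Haghtalab, T. Roughgarden, and A. Shetty. Smoothed analysis with adaptive adversaries. In *FOCS*, 2021.

P. K. Kothari and R. Livni. Improper learning by refuting. In *ITCS*, 2018.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

A. Rakhlin and K. Sridharan. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.

V. Raman, U. Subedi, and A. Tewari. A characterization of multioutput learnability. *J. Mach. Learn. Res.*, 25, 2024.

H. Reeve and A. Kabán. Optimistic bounds for multi-output learning. In *ICML*, 2020.

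D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

C. Xu, T. Liu, D. Tao, and C. Xu. Local Rademacher complexity for multi-label learning. *IEEE Trans. Image Process.*, 25(3):1495–1507, 2016.

H.-F. Yu, P. Jain, P. Kar, and I. S. Dhillon. Large-scale multi-label learning with missing labels. In *ICML*, 2014.

R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. In *ISIT*, 2022.

## A Appendix

### A.1 Upper bound

In this subsection $\gamma=1/32$ and $b=a/6$.

**Reduction to a Bayesian game.** Deterministic learners form a countable product of copies of $[0,1]$, which is compact and convex. For a distribution $P$ and $h\in\mathcal G$, the payoff $G(h)-\mathbb E\,G(\hat f)$ is affine in the learner. It is continuous by dominated convergence.

The minimax theorem [Fan, 1953] exchanges minimum and supremum for a bi-affine payoff that is continuous in a variable ranging over a compact convex set. It therefore suffices to fix a finitely supported prior on pairs $(P,h)$, with $P$ satisfying Assumption 1, and to prove
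$$\Delta:=\frac1{6K}\min_{\hat f}\mathbb E[G(h)-G(\hat f)]\le\frac76\,\mathfrak N_n+\frac{13}6\,\delta. \tag{1}$$

Draw $(P,h)$ from the prior, and then $N$ observations from $P$. Let $Z_t=l$ with probability $Y_t^l/(6K)$, and $Z_t=0$ otherwise. For fixed $P$ and $f$,
$$G(f)=6K\,\mathbb E\big[f^{Z_t}(X_t)-b|f(X_t)|\big].$$
Let $\mathcal F_k=\sigma(X_1,\dots,X_N,Z_1,\dots,Z_k)$. For $t>k$ and $l\in[L]$, put $q_{t,k}^l=\mathbb P(Z_t=l\mid\mathcal F_k)$. Then $|q_{t,k}|\le1/6$.

For the last observation we drop the index and write $Z=Z_N$, $q_k=q_{N,k}$, and $h$ for $h(X_N)$. Set
$$H=h^Z,\qquad m_k=q_k^Z,\qquad\rho_k=\mathbb E\langle h,(b\mathbf 1-q_k)_+\rangle .$$
Almost surely, $m_k>0$ on $\{Z\ne0\}$. Expressions with a factor $H$ are zero on $\{Z=0\}$. By exchangeability, for $t>k$,
$$(h(X_t),Z_t,q_{t,0},\dots,q_{t,k})\quad\text{has the law of}\quad(h,Z,q_0,\dots,q_k). \tag{2}$$

Fix $k<N$. A learner may substitute the test point for $X_N$ and predict $\{l:q_k^l>b\}$. Its expected gain, divided by $6K$, is
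$$\mathbb E|(q_k-b\mathbf 1)_+|\ge\mathbb E[H(1-b/m_k)_+].$$
Hence
$$\Delta\le\mathbb E[H(1\wedge b/m_k)]-b\,\mathbb E|h|. \tag{3}$$

**Lemma 1** (Comparison with noise). *Let $k_0\le k\le N-n$. Let $u\in\mathcal U$ be a function of $q_0,\dots,q_k$. Let $k'$ be uniform on $\{k,\dots,k+n-1\}$ and independent of everything else. Then*
$$\mathbb E\big[H(1\wedge u^Z/m_{k'})\big]+\tfrac56\,\mathbb E\langle h,(u-q_{k'})_+\rangle\le\mathbb E\langle h,u\rangle+\mathfrak N_n+6\gamma\rho_{k_0}.$$

*Proof.* For $k<t\le k+n$, let $u_t$ be the same function of $q_{t,0},\dots,q_{t,k}$. Let $v_t=6(b\mathbf 1\wedge q_{t,k_0})$, which belongs to $\mathcal U$. Both are $\mathcal F_k$-measurable, and $a\mathbf 1-v_t=6(b\mathbf 1-q_{t,k_0})_+$.

Write $\tilde q_t=q_{t,t-1}$, and build $U_t$ with fresh randomness as follows.

- If $Z_t=l\ne0$, *keep* it with probability $1\wedge u_t^l/\tilde q_t^l$. In that case set $U_t=l$.
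- If nothing is kept, set $U_t=l$ with probability $(u_t^l-\tilde q_t^l)_+/(1-|u_t\wedge\tilde q_t|)$ for $l\in[L]$, and $U_t=0$ otherwise. These probabilities sum to at most $1$ because $|u_t|\le1$.

Given $\mathcal F_{t-1}$ and the earlier $U_s$, the variable $Z_t$ has law $\tilde q_t$, so $U_t$ has law $u_t$. Given $\mathcal F_k$, the $U_t$ are therefore independent with laws $u_t$. Definition 2 and (2) yield
$$\frac1n\sum_t\mathbb E\,h^{U_t}(X_t)\le\mathbb E\langle h,u\rangle+\mathfrak N_n+6\gamma\rho_{k_0}.$$

By (2), the kept labels contribute $\mathbb E[H(1\wedge u^Z/m_{k'})]$ to the left side. Given $(P,h)$ and $\mathcal F_{t-1}$, we have $Z_t=0$ with probability at least $5/6$. So the other case contributes at least $\frac56\mathbb E\langle h,(u-q_{k'})_+\rangle$. □

**Lemma 2** (Few doublings). *Let $\kappa=3/\sqrt8>1$, and let $k_0\le\dots\le k_M<N$ be fixed times. Call $j<M$ a doubling if $Z\ne0$, $m_{k_j}<b/2$ and $m_{k_{j+1}}>2m_{k_j}$. For every integer $d\ge1$, the probability of more than $d$ doublings is at most $\sqrt{bL}\,\kappa^{-d}$.*

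*Proof.* On $\{Z\ne0\}$ put $R_j=m_{k_j}/m_{k_{j+1}}$. For $l\in[L]$,
$$\mathbb E[R_j\mid\mathcal F_{k_j},Z=l]=\mathbb P(q^l_{k_{j+1}}>0\mid\mathcal F_{k_j})\le1 .$$
Also $\sqrt R\,\kappa^{\mathbb 1\{R<1/2\}}\le(1+R)/2$ for every $R>0$. Hence
$$V_j=\mathbb 1\{Z\ne0\}\,m_{k_j}^{-1/2}\,\kappa^{\#\{i<j\,:\,R_i<1/2\}}$$
is a nonnegative supermartingale for the filtration $\sigma(\mathcal F_{k_j},Z)$. Its initial mean is $\mathbb E\sum_l(q_{k_0}^l)^{1/2}\le\sqrt L$. If there are more than $d$ doublings, then $V_j\ge b^{-1/2}\kappa^d$ at the last one. The maximal inequality for nonnegative supermartingales concludes the proof. □

*Proof of Theorem 2.* Let $d=\lceil\log(2aL/\delta)/\log\kappa\rceil$ and $M=14d$. Since $aL\ge1$, the bound of Lemma 2 is at most $\delta$.

A *state* consists of a time $k_0$ and a list $\Lambda\subseteq[L]$. The list must be a function of $q_0,\dots,q_{k_0}$ and satisfy $b\,\#\Lambda\le2/3$. The *potential* of the state is
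$$\Psi=\tfrac12\rho+\tfrac16\sigma,\qquad\text{where }\rho=\rho_{k_0}\text{ and }\sigma=\mathbb P(H=1,\ Z\notin\Lambda).$$
We claim that if $k_0+Mn\le N$, there is a state with time at most $k_0+Mn$ whose potential $\Psi'$ satisfies
$$\Delta+\Psi'\le\tfrac76(\mathfrak N_n+\delta)+\tfrac12\Psi. \tag{4}$$

**Candidate states.** For $j=0,\dots,M-1$, draw $k_{j+1}$ uniformly from $\{k_j,\dots,k_j+n-1\}$, independently of the data. Put
$$\Lambda_j=\{l:\ q^l_{k_j}\vee q^l_{k_{j+1}}\ge b/2\}.$$
Then $b\,\#\Lambda_j\le2(\frac16+\frac16)$, so $(k_{j+1},\Lambda_j)$ is a state.

For this $j$, let $u^l=b$ for $l\in\Lambda$, and $u^l=b\wedge2q^l_{k_j}$ otherwise. We have $|u|\le\frac23+\frac13$, so $u\in\mathcal U$. Let $O_j$ be the event that $H=1$, $Z\notin\Lambda$ and $j$ is a doubling. By the definition of $u$,
$$u^Z\ge b\wedge m_{k_{j+1}}\qquad\text{on }\{H=1\}\setminus O_j. \tag{5}$$

**Two inequalities.** Combine (3) at time $k_{j+1}$, inequality (5), and Lemma 1 applied conditionally on $k_j$. Since $b\mathbf 1-u+\frac56(u-q)_+\ge\frac56(b\mathbf 1-q)_+$ for every $q$, we obtain
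$$\Delta+\tfrac56\,\mathbb E\rho_{k_{j+1}}\le\mathbb P(O_j)+\mathfrak N_n+6\gamma\rho. \tag{6}$$

Next apply Lemma 1 to $\tilde u^l=u^l\,\mathbb 1\{q^l_{k_j}<b/2\}$, which satisfies $\tilde u\le2(b\mathbf 1-q_{k_j})_+$. By (5), $\tilde u^Z\ge m_{k_{j+1}}$ on $\{H=1,Z\notin\Lambda_j\}\setminus O_j$. Thus
$$\mathbb P(H=1,\ Z\notin\Lambda_j)\le\mathbb P(O_j)+\mathfrak N_n+6\gamma\rho+2\,\mathbb E\rho_{k_j}. \tag{7}$$

**Averaging.** Let $\rho'$, $\sigma'$ and $o$ be the averages over $j$ of $\mathbb E\rho_{k_{j+1}}$, $\mathbb P(H=1,Z\notin\Lambda_j)$ and $\mathbb P(O_j)$. The average of $\mathbb E\rho_{k_j}$ is at most $\rho'+\rho/M$. Lemma 2 gives
$$o\le d\sigma/M+\delta=\sigma/14+\delta .$$
Add one sixth of (7) to (6), and average over $j$:
$$\Delta+\tfrac12\rho'+\tfrac16\sigma'\le\tfrac76(o+\mathfrak N_n)+\big(\tfrac7{32}+\tfrac1{42}\big)\rho\le\tfrac76(\mathfrak N_n+\delta)+\tfrac1{12}\sigma+\tfrac14\rho .$$
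Some choice of $j$ and of the times gives a state whose potential is at most the average $\frac12\rho'+\frac16\sigma'$. This proves (4).

**Iteration.** Start from the state $(0,\emptyset)$, whose potential is at most $aL$. If $\Delta\le\frac76(\mathfrak N_n+\delta)$, then (1) holds. Otherwise each application of (4) halves the potential. The $Q$-th application, with $Q=\lceil\log_2(2aL/\delta)\rceil$, gives $\Delta\le\frac76(\mathfrak N_n+\delta)+\delta$, which is (1). All this requires only $N\ge QMn$, and $QM\le C\log^2(2aL/\delta)$. □

### A.2 Lower bound

We may assume that $N=N_\star(\varepsilon)$ is finite. Fix a deterministic learner that attains it, and put
$$\ell=\log(2aL/\varepsilon),\qquad\tau=\sqrt{N/n}.$$
The hypothesis of Theorem 3 says that $\tau K^{3/2}\ell/\gamma$ is at most a small absolute constant, which we are free to choose.

Fix $x_i,u_i,v_i$ as in Definition 2. Increasing $v_i$ only lowers the penalty, and $aL\ge1$, so we may assume $|v_i|=1$. Identify a predictor with its values $f_i=f(x_i)$, and define
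$$\|f\|=\frac an\sum_i|f_i|,\qquad\xi(f)=\frac1n\sum_i\big(f_i^{U_i}-\langle f_i,u_i\rangle\big),\qquad\mathrm{pen}(f)=\frac1n\sum_i\langle f_i,a\mathbf 1-v_i\rangle .$$
The class $\mathcal G$ has finitely many restrictions to these points. Let $h=h(U)\in\mathcal G$ maximize $\xi-\gamma\,\mathrm{pen}$, where $U=(U_1,\dots,U_n)$. Set
$$\rho=\mathbb E\,\mathrm{pen}(h),\qquad r=\varepsilon+2K\rho .$$
We must show that $\mathbb E\,\xi(h)\le65\varepsilon+\gamma\rho$.

We use two standard facts about mutual information.

- **(I1)** If $\mathbb E\,e^{F(U,t)}\le1$ for every $t$, then $\mathbb E\,F(U,T)\le\mathrm I(U;T)$. This is the Donsker–Varadhan inequality.
- **(I2)** For any family of laws $Q_t$, we have $\mathrm I(U;S\mid T)\le\mathbb E\,\mathrm{KL}(P_{S\mid U,T}\,\|\,Q_T)$.

**Lemma 3.** *If $\phi\in[-1,1]^{n\times L}$ is a function of $T$ and $0<\lambda\le1$, then*
$$\mathbb E\,\xi(\phi)\le\lambda\,\mathbb E\|\phi\|+\frac{\mathrm I(U;T)}{\lambda n}.$$

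*Proof.* We have $u_i\le a\mathbf 1$, and $e^z\le1+z+z^2$ on $[-1,1]$. So $\mathbb E\exp(\lambda n\xi(\phi)-\lambda^2n\|\phi\|)\le1$ for every fixed $\phi$. Apply (I1). □

**Artificial problems.** We run the learner on fresh samples from distributions that depend on $U$. In each of them $X=x_i$, with $i$ uniform on $[n]$. If $\eta_i=\mathbb E[Y\mid i]$, then
$$G(f)=\frac1n\sum_i\langle f_i,\eta_i-p_0\mathbf 1\rangle .$$
Conditioning on the distribution shows that $\mathbb E[G(h)-G(\hat f)]\le\varepsilon$ in every run.

The polytope $\{\eta\in[0,1]^L:|\eta|\le K\}$ has binary vertices. For each of its points we fix a law on these vertices with that mean. We call a draw from this law a *rounding* of the point.

*Proof of Theorem 3.* There are three steps.

**Step 1: weak signals.** For $0<s\le1/2$ and a predictor $f$, define a law $P_{f,s}$ of triples $(i,W,Y)$. Given $i$, let
$$\mathbb P(W=l\mid i)=v_i^l\Big(1+s\big(f_i^l-\langle v_i,f_i\rangle-\tfrac14\big)\Big),\qquad\mathbb P(W=0\mid i)=\frac s4 .$$
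Then let $Y$ be a rounding of $(K-\frac12)v_i+\frac12e_W$. This vector lies in the polytope because $p_0\le1/2$.

The factor multiplying $v_i^l$ is at least $3/8$, and the rounding does not depend on $f$. Bounding KL by $\chi^2$, and a variance by a second moment, we get
$$\mathrm{KL}(P_{h,s}\,\|\,P_{f,s})\le3s^2\|h-f\|. \tag{8}$$

Under $P_{h,s}$,
$$\eta_i^l=Kv_i^l+\tfrac s2\,v_i^l\big(h_i^l-\langle v_i,h_i\rangle-\tfrac14\big).$$
Assumption 2 gives $\langle v_i,h_i\rangle\le1/2$. So the last bracket is at least $1/4$ where $h_i^l=1$, and at most $-1/4$ elsewhere. Moreover,
$$\frac1n\sum_{i,l}v_i^l|h_i^l-f_i^l|\ge\|h-f\|-\mathrm{pen}(f)-\mathrm{pen}(h).$$
Therefore
$$\begin{aligned}G(h)-G(f)&\ge\tfrac s8\big(\|h-f\|-\mathrm{pen}(f)-\mathrm{pen}(h)\big)+K\,\mathrm{pen}(f)-K\,\mathrm{pen}(h)\\&\ge\tfrac s8\|h-f\|-2K\,\mathrm{pen}(h).\end{aligned}$$
The output of the learner thus satisfies $\mathbb E\|h-\hat f\|\le8r/s$.

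Let $s_j=8r2^j$, and let $J\ge0$ be the number of integers $j\ge1$ with $s_j\le1/2$. Then $J\le2\ell$ and $2^{-J}\le32r$. Set $f_0=0$. For $1\le j\le J$, let $S_j$ consist of $N$ independent triples from $P_{h,s_j}$, and let $f_j$ be the resulting output. We have shown that $\mathbb E\|h-f_j\|\le2^{-j}$, and this also holds for $j=0$.

Apply (I2) with reference law $P_{f_{j-1},s_j}^{\otimes N}$. By (8),
$$\mathrm I(U;S_j\mid S_1,\dots,S_{j-1})\le3Ns_j^2\,2^{1-j}=384Nr^22^j .$$
The chain rule gives $\mathrm I(U;S_1,\dots,S_j)\le768Nr^22^j$. In particular, $\mathrm I(U;S_1,\dots,S_J)\le48Nr$.

We have $\mathbb E\|f_j-f_{j-1}\|\le3\cdot2^{-j}$. Lemma 3 with $\lambda=\tau s_j$ therefore gives $\mathbb E\,\xi(f_j-f_{j-1})\le120\tau r$. Summing over $j$,
$$\mathbb E\,\xi(f_J)\le240\,\ell\tau r. \tag{9}$$

**Step 2: a strong signal.** For $g\in\mathcal G$, define a law $P'_g$ as follows. Given $i$, draw $W_1,\dots,W_K$ independently with
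$$\mathbb P(W_k=l\mid i)=w_i^l(g):=\tfrac95\,a\,g_i^l+\tfrac1{20L},\qquad l\in[L].$$
The remaining mass goes to $0$. It is at least $1/20$ by Assumption 2. The active labels of $Y$ are the nonzero $W_k$.

Write the divergence between two such draws as the sum of $w\log(w/w')-w+w'$ over the $L+1$ outcomes. A label on which $h_i$ and $g_i$ differ contributes at most $2a\log(1+36aL)$. Other labels contribute nothing. The outcome $0$ contributes at most $(w-w')^2/w'\le36a|h_i-g_i|$. Hence
$$\mathrm{KL}(P'_h\,\|\,P'_g)\le CK\ell\,\|h-g\|. \tag{10}$$

Under $P'_h$ we have $\eta_i^l\le p_0/20$ where $h_i^l=0$. Where $h_i^l=1$, concavity gives
$$\eta_i^l\ge1-e^{-9p_0/5}\ge2p_0(1-e^{-0.9})\ge\tfrac76p_0 .$$
Thus $G(h)-G(f)\ge\frac K6\|h-f\|$ for every $f$.

Run the learner on a sample $S_{J+1}$ from $P'_h$. From now on, let $g$ be an element of $\mathcal G$ nearest to its output in the norm $\|\cdot\|$. Then
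$$\mathbb E\|h-g\|\le12\varepsilon/K. \tag{11}$$

Let $T=(S_1,\dots,S_{J+1})$. Let $g'\in\mathcal G$ be nearest to $f_J$, so that $\mathbb E\|h-g'\|\le64r$. Apply (I2) with reference law $(P'_{g'})^{\otimes N}$. Together with (10) and Step 1, this gives
$$\mathrm I(U;T)\le CK\ell Nr. \tag{12}$$
Finally, $\mathbb E\|g-f_J\|\le44r$. Lemma 3 with $\lambda=\tau\sqrt{K\ell}\le1$ yields
$$\mathbb E\,\xi(g-f_J)\le C\sqrt{K\ell}\,\tau r. \tag{13}$$

**Step 3: the missed labels.** Although $h-g$ has small norm, it could still catch many of the $U_i$. Let
$$A=\{i:\ h_i^{U_i}=1,\ g_i^{U_i}=0\},\qquad\pi=\mathbb E\,\#A/n .$$
By (11), $\mathbb E\,\xi(h-g)\le\pi+12\varepsilon$. It remains to bound $\pi$.

Run the learner once more. Given $i$, let $Y$ be a rounding of
$$p_0g_i+\tfrac12\,\mathbb 1\{i\in A\}\,e_{U_i}.$$
This vector has entries at most $1$ and sum at most $K/2+1/2\le K$. The gain is
$$G(f)=\frac1{2n}\sum_{i\in A}f_i^{U_i}-K\|f(\mathbf 1-g)\|.$$
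By (11), $\mathbb E\,G(h)\ge\pi/2-12\varepsilon$. Hence
$$\mathbb E\,G(\hat f)\ge\pi/2-13\varepsilon. \tag{14}$$

Let $i_1,\dots,i_N$ be the sampled indices. Let $T'$ consist of $T$, these indices, the random seeds of the roundings, and the $N$ bits $\mathbb 1\{i_t\in A\}$. The indices and seeds are independent of $(U,T)$. Each bit has mean $\pi$, and thus entropy at most $\pi\log(e/\pi)$. By (12),
$$\mathrm I(U;T')\le CK\ell Nr+N\pi\log(e/\pi).$$

The set $D=\{i_t:i_t\in A\}$ is determined by $T'$, and $\mathbb E\,\#D\le N\pi$. Put $\phi=\hat f(\mathbf 1-g)$. For a fixed value of $T'$, the array $\phi$ is a function of $(U_i)_{i\in D}$ alone, defined for all values of these variables. Give $U$ its unconditional product law, and condition on $(U_i)_{i\in D}$. Since $e^z\le1+2z$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_{i\notin D}\phi_i^{U_i}-2n\|\phi\|\Big)\le1 .$$
By (I1), under the true joint law,
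$$\mathbb E\sum_i\phi_i^{U_i}\le2n\,\mathbb E\|\phi\|+\mathbb E\,\#D+\mathrm I(U;T').$$
For $i\in A$ we have $\hat f_i^{U_i}=\phi_i^{U_i}$. Since $K\ge1$, it follows that
$$\mathbb E\,G(\hat f)\le\frac{\mathbb E\,\#D+\mathrm I(U;T')}{2n}\le\frac{\tau^2}2\Big(\pi\log\frac{e^2}\pi+CK\ell r\Big). \tag{15}$$
If $\pi>\varepsilon$, then $\tau^2\log(e^2/\pi)\le3\ell\tau^2\le1/2$. In all cases, (14) and (15) therefore give $\pi\le52\varepsilon+CK\ell\tau^2r$. Thus
$$\mathbb E\,\xi(h-g)\le64\varepsilon+CK\ell\tau^2r. \tag{16}$$

**Conclusion.** Add (9), (13) and (16), and use $\tau\sqrt K\le1$:
$$\mathbb E\,\xi(h)\le64\varepsilon+C\sqrt K\,\ell\,\tau\,(\varepsilon+2K\rho).$$
By the hypothesis on $n$, we have $C\sqrt K\,\ell\tau\le\gamma/(2K)$. Hence $\mathbb E\,\xi(h)\le65\varepsilon+\gamma\rho$. Taking the supremum over $x_i,u_i,v_i$ completes the proof. □
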